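# Exact Asymptotics of Covert Communication over AWGN Channels, from Fixed to Exponentially Small Error Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normal approximations describe covert communication when the decoding error probability is fixed. This paper gives one formula that also covers vanishing and exponentially small error probabilities. We consider the real AWGN channel with maximal error probability $\epsilon$, total variation distance (TVD) at most $\delta$ at the adversary, and a secret key of unrestricted length. The largest number of messages is determined up to a factor $1+o(1)$: it is an orthogonal-signal benchmark times an explicit penalty for finite dimension. Both $\epsilon$ and $\delta$ may depend on the blocklength $n$. We assume that they stay away from one, that $\delta\sqrt n\to\infty$, and that the benchmark grows faster than every power of $\delta\sqrt n$. As a consequence, the optimal error probability is found up to a factor $1+o(1)$ at every fixed fraction in $(0,1)$ of the covert capacity, including those below the critical rate. Dual BCH codes show that no fixed power suffices in the growth assumption.

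## I. Introduction

In covert communication, Alice sends a message to Bob while an adversary, Willie, tries to decide whether she is transmitting at all. Over AWGN channels and most discrete memoryless channels (DMCs), the number of reliable and covert bits in $n$ channel uses is of order $\sqrt n$ [2]–[4]. This is the square root law.

Yu, Wei and Luo [1] studied the AWGN problem at finite blocklength under a TVD constraint. Building on [5], they derived converse and achievability bounds with normal approximations (their Theorems 4 and 6). The converse presupposes a maximal power constraint, the power is chosen through Pinsker's inequality, and the achievability bound depends on a truncation parameter. These bounds therefore do not identify the optimal covert throughput.

Sharper results are available elsewhere. The first-order constant under TVD is known for Gaussian channels [6]. For binary-input DMCs, Tahmasbi and Bloch [7] bounded the second-order term under TVD, and Zhang, Zhou and Li [8] determined it. For Gaussian channels under relative entropy, second-order bounds appear in [9], and Liu, Wang and Zhou [10] give matching terms. The expansions in [8], [10] fix $\epsilon$ and $\delta$ and leave a remainder $O(\log n)$. For exponentially small error probability, [11] bounds the exponent over binary-input DMCs. Without covertness or any limit on the dimension, Mulgund's proof of the weak simplex conjecture [12] gives the optimal code under a per-codeword energy constraint.

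We ask for the optimal number of covert messages $M^*$ when $\epsilon$ and $\delta$ may tend to zero. Let $E$ be the energy at which a uniform input on a sphere produces TVD exactly $\delta$, and define $M_0$ by
$$\int\varphi(t-\sqrt E)\big(1-e^{-M_0Q(t)}\big)\,dt=\epsilon ,$$
where $\varphi$ and $Q$ are the standard normal density and tail. Our main result, Theorem 3, is
$$M^*=(1+o(1))\,M_0\exp\Big(-\frac{\sqrt E}{4n}\max\big\{Q^{-1}(1/M_0),\tfrac12\sqrt E\big\}^3\Big).\tag{1}$$
It holds for maximal error probability and unrestricted key, whenever $\epsilon$ and $\delta$ stay away from one, $E\to\infty$, and $\log M_0/\log E\to\infty$. The contributions are as follows.

- Formula (1) replaces both normal approximations of [1]. It covers fixed error, moderate deviations and large deviations, and its converse assumes no power constraint.
- The optimal error probability is determined with its constant prefactor above, at and below the critical rate (Corollary 1).
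- The growth condition cannot be weakened to $M_0\ge E^k$ for any fixed $k$ (Theorem 4).
- The main tool is a lower bound on Gaussian exceedance counts that depends on the dimension. Under a mild overlap condition it remains sharp when exceedances are exponentially rare (Lemma 5).

Section II gives the model and Section III the general tools. Sections IV and V prove converse and achievability bounds at a given energy. Section VI applies them to covert communication, and Section VII concludes.

## II. The Channel Model

When Alice sends $x\in\mathbb R^n$, Bob observes $x+Z$ and Willie observes $x+\sigma Z_W$. Here $Z$ and $Z_W$ are independent $\mathcal N(0,I_n)$ vectors and $\sigma>0$ is fixed. The model of [1] is the case $\sigma=1$. Logarithms are natural.

Codes are defined as in [7], [9], [10]. Alice and Bob share a key, uniform on a finite set of any size, which selects a codebook of $M$ codewords and a decoder. The message is uniform and independent of the key. We impose two requirements.

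1. The error probability is at most $\epsilon$ for every key and every message.
2. The law of Willie's observation, averaged over key and message, is within TVD $\delta$ of $\mathcal N(0,\sigma^2I_n)$.

Let $M^*(n,\epsilon,\delta)$ be the supremum of such $M$, and let $\epsilon^*(n,M,\delta)=\inf\{\epsilon:M^*(n,\epsilon,\delta)\ge M\}$.

Write $H_r(a)=\mathbb P[\chi^2_n(a)>r]$ for the noncentral chi-square tail, and put
$$\Delta_n(E)=\max_r\,\big[H_r(E/\sigma^2)-H_r(0)\big].\tag{2}$$
This is Willie's TVD when the input is uniform on the sphere $\|x\|^2=E$, because both output laws are rotation invariant and their likelihood ratio increases with the norm. The function $\Delta_n$ increases continuously from $0$ to $1$. We define $E_n(\delta)$ by $\Delta_n(E_n(\delta))=\delta$.

## III. General Results

### A. Preliminaries

Let $\Phi=1-Q$ and $m=\varphi/Q$. We use the standard facts $t<m(t)\le t^++1$ and $0<m'<1$. The letter $G$ denotes a standard normal variable, and $\Theta$ a uniform unit vector in $\mathbb R^n$.

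For real $M>0$ and $E=A^2$ with $A\ge0$, define
$$F(M,E)=\int\varphi(t-A)\big(1-e^{-MQ(t)}\big)\,dt .$$
This is the error probability of a signal of energy $E$ that competes with a Poisson$(M)$ number of orthogonal signals. It increases in $M$ and decreases in $E$. Let $M_0(E,\epsilon)$ solve $F(M_0,E)=\epsilon$. For $M>1$ put
$$b=Q^{-1}(1/M),\qquad t_*=\max\{b,A/2\},\qquad \rho=\frac A{t_*}-1,\qquad J=J(M,E)=\frac{At_*^3}{4n}.$$

A sequence of triples $(n,M,E)$ is called *admissible* if
$$E\to\infty,\qquad E=O(\sqrt n),\qquad \frac{\log M}{\log E}\to\infty,\qquad b\le A+O(1).$$
Then $J$ is bounded. When $M\to\infty$, the last condition holds exactly when $F(M,E)$ stays away from one, since $\Phi(b-1-A)-o(1)\le F\le\Phi(b+1-A)+o(1)$. Changing $\log M$ and $E$ by bounded amounts preserves admissibility and changes $t_*$, $\rho$ and $J$ by $o(1)$.

An estimate proved for every sequence holds uniformly, and we may always pass to subsequences. We therefore assume that $t_*^2/\sqrt{2n}\to\kappa\in[0,\infty)$. Set
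$$W=e^{\kappa G-\kappa^2/2},\qquad \psi(x)=x-1+e^{-x},\qquad \Psi(x)=\mathbb E\psi(xW),$$
$$\lambda_t=MQ(t),\qquad d\nu(t)=\frac AM e^{At-E/2}\,dt,\qquad S=\int\min\{1,\lambda_t^2\}\,d\nu .$$
Let $w$ be the probability density of $\min\{1,\lambda_t^2\}\,d\nu/S$. Integration by parts gives $F=\int\psi(\lambda_t)\,d\nu$. The positive constants $c,C$ may change from line to line, and inequalities are meant for large $n$.

**Lemma 1.** *For codewords $x_1,\dots,x_M$, let $N_t$ count the indices with $\langle x_j,Z\rangle-\|x_j\|^2/2>At-E/2$. The minimal average error probability is*
$$P_e=\int\mathbb E(N_t-1)^+\,d\nu(t).$$

*Proof.* Let $L_j=\exp(\langle x_j,Z\rangle-\|x_j\|^2/2)$. Maximum likelihood decoding gives $MP_e=\mathbb E[\sum_jL_j-\max_jL_j]$. The bracket equals $\int_0^\infty(\#\{j:L_j>s\}-1)^+ds$. Substitute $s=e^{At-E/2}$. ∎

The next lemma is proved in Appendix A.

**Lemma 2.** *Along an admissible sequence:*

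(a) $\int(t-t_*)^2w(t)\,dt=O(1)$.

(b) $S\ge e^{-E/3}$, $\;cS\le F\le CAS$, *and* $\int_{t\notin[0,2A]}\lambda_t\,d\nu=o(S)$.

(c) $M\partial_MF\asymp S$ *and* $|\partial_EF|\le CS$. *Multiplying $M$ by $e^y$ changes $S$ by a factor at most $e^{|y|}$.*

(d) $\int\Psi(\lambda_t)\,d\nu=F(Me^J,E)+o(S)$.

*Moreover, for all $\epsilon\in(0,1)$ and $0\le s\le E$,*
$$M_0(E-s,\epsilon)\le e^{-s/4}M_0(E,\epsilon).\tag{3}$$

By (c), an error $o(S)$ in the error probability corresponds to a factor $1+o(1)$ in $M$. This is the accuracy we need throughout.

### B. Bounds on Gaussian Exceedances

We start with an inequality that ignores the dimension. Its proof is in Appendix B.

**Lemma 3.** *There is an absolute constant $C$ such that, for every centered Gaussian vector $(X_j)$ with unit variances and all real $z_j$,*
$$\mathbb P[X_j\le z_j\ \text{for all }j]\ge\exp\Big(-\sum_jQ(z_j)\Big)-C\sum_je^{-(z_j^+)^2}.$$

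This is a one-sided relative of Šidák's inequality [13]. Replacing symmetry by a condition on the barycenter is an idea of Szarek and Werner [14] and of Nakamura and Tsuji [15]. Mulgund [12] uses tilting to treat one-sided thresholds. We claim no novelty for this principle.

The dimension enters through the norm of the noise.

**Lemma 4.** *Let $t\to\infty$, $t^2/\sqrt{2n}\to\kappa$ and $0\le\eta\to0$. Write $Z=\sqrt{1-\eta}\,Z'+\sqrt\eta\,Z''$ with $Z',Z''$ independent $\mathcal N(0,I_n)$. For unit vectors $u_j$ and thresholds with $\max_j|t_j-t|\to0$, the variable*
$$W_n=\frac{\sum_j\mathbb P\big[\langle u_j,Z\rangle>t_j\,\big|\,\|Z'\|\big]}{\sum_jQ(t_j)}$$
*has mean one and converges in law to $W$.*

*Proof.* The mean is clearly one. Draw $j$ with probability proportional to $Q(t_j)$, and let $U$ have the law of $\langle u_j,Z'\rangle$ given $\langle u_j,Z\rangle>t_j$. Then $U/t\to1$ in probability. If $f_n$ is the $\chi_n^2$ density, Bayes' rule gives $W_n=\mathbb Ef_{n-1}(r-U^2)/f_n(r)$ at $r=\|Z'\|^2$.

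By the local limit theorem, $\sqrt{2n}\,f_n(n+x\sqrt{2n})\to\varphi(x)$ uniformly. So at $r=n+x\sqrt{2n}$ the ratio tends to $\varphi(x-\kappa)/\varphi(x)$, locally uniformly in $x$. Finally, $(\|Z'\|^2-n)/\sqrt{2n}$ converges in law to $G$. ∎

**Lemma 5.** *Let $t\to\infty$, $t^2/\sqrt{2n}\to\kappa$ and $\log M/\log t\to\infty$. Take any unit vectors $u_1,\dots,u_M\in\mathbb R^n$ and thresholds with $\max_j|t_j-t|=O(1/t)$. Put $\Lambda=\sum_jQ(t_j)$ and $N=\#\{j:\langle u_j,Z\rangle>t_j\}$. Then*
$$\mathbb E(N-1)^+\ge\Psi(\Lambda)-o(\min\{1,\Lambda^2\})\tag{4}$$
*under any one of the following conditions:*

(i) $\kappa=0$;

(ii) $\Lambda\ge\exp(-\log^2n)$;

(iii) *$\Lambda\to0$, and for each fixed $a>0$ the count $N^-$ obtained by lowering all thresholds by $(a\log n)/t$ satisfies $\mathbb E(N^--1)^+=o(\Lambda)$.*

The proof is in Appendix C. Case (iii) is the one needed below the critical rate.

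## IV. Converse Bound at a Given Energy

**Theorem 1.** *Let $(n,M,E)$ be admissible. Suppose that $M$ codewords in $\mathbb R^n$ have energies $E+s_j$, with $\max_j|s_j|=O(1)$ and $\sum_js_j=0$. Then their average error probability under any decoder satisfies*
$$P_e\ge F(Me^J,E)-o(S).$$
*In particular, $P_e\le\epsilon$ implies $Me^J\le(1+o(1))M_0(E,\epsilon)$.*

*Proof.* We may assume that $P_e\le F(Me^J,E)$, so that $P_e\le CAS$. In Lemma 1, $N_t$ counts the exceedances of $\langle x_j/\|x_j\|,Z\rangle$ over
$$t_j=\frac{At+s_j/2}{\sqrt{E+s_j}}.$$
For $0\le t\le2A$, the first two derivatives of $t_j$ in $s_j$ are $O(A^{-1})$ and $O(A^{-3})$. Hence $\log Q(t_j)$ has first derivative $O(1)$ and second derivative $O(1/E)$. By Jensen's inequality and $\sum_j s_j=0$, the sum $\Lambda_t=\sum_jQ(t_j)$ satisfies
$$(1-C/E)\lambda_t\le\Lambda_t\le C\lambda_t.\tag{5}$$

Let $\mathcal T=\{t:|t-t_*|\le\sqrt A,\ w(t)\ge1/A\}$. By Lemma 2(a), $\int_{\mathcal T}w\to1$. We claim that (4) holds for $N_t$ uniformly on $\mathcal T$. It suffices to verify condition (iii) when $\kappa>0$ and $\Lambda_t<\exp(-\log^2n)$.

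Put $t'=t-(2a\log n)/t$, so that $N^-\le N_{t'}$. Since $N_t$ is nonincreasing in $t$, Lemma 1 gives
$$\mathbb E(N_{t'}-1)^+\;\nu((-\infty,t'])\le P_e\le CAS.$$
The condition $w(t)\ge1/A$ gives $\nu((-\infty,t])\ge S/(E\lambda_t^2)$. Passing from $t$ to $t'$ divides this measure by $n^{2aA/t}\le n^{5a}$. Therefore
$$\mathbb E(N^--1)^+\le CA^3n^{5a}\lambda_t^2=o(\Lambda_t),$$
which proves the claim.

On $[0,2A]\setminus\mathcal T$ we use
$$\mathbb E(N_t-1)^+\ge(\Lambda_t-1)^+\ge\Psi(\Lambda_t)-C\min\{1,\Lambda_t^2\},$$
which holds because $\Psi(x)\le\min\{x,Cx^2\}$. Integrating over both sets gives $P_e\ge\int_0^{2A}\Psi(\Lambda_t)\,d\nu-o(S)$.

Finally, $0\le\Psi'(x)\le C\min\{1,x\}$, so (5) gives $\Psi(\Lambda_t)\ge\Psi(\lambda_t)-C\psi(\lambda_t)/E$. The last term integrates to at most $CF/E=o(S)$. Parts (b) and (d) of Lemma 2 give the first assertion, and part (c) gives the second. ∎

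## V. Achievability Bound at a Given Energy

We use Shannon's spherical ensemble [16]. Discarding half of the codewords would lose a constant factor, so we show that almost all codewords have nearly the same error bound.

**Theorem 2.** *Let $(n,M,E)$ be admissible, with $M$ an integer. There is a code of $(1-o(1))M$ codewords, each of energy $E$, whose maximal error probability is at most $F(Me^J,E)+o(S)$.*

*Proof.* Let $x_j=Au_j$, where the $u_j$ are independent uniform unit vectors.

**Average error.** Put $W_{n,t}=\mathbb P[Z_1>t\mid\|Z\|]/Q(t)$. Given $Z$, the count $N_t$ is binomial with mean $\lambda_tW_{n,t}$. By Lemma 1, the ensemble error probability satisfies
$$\bar\epsilon\le\int\mathbb E\psi(\lambda_tW_{n,t})\,d\nu .$$

Integrating the density of $\Theta_1$ gives $\mathbb P[\Theta_1>x]\le C(1-x^2)^{(n-1)/2}/(x\sqrt n)$ for $0<x<1$. Together with $1-1/v\le v-1$, this yields for $t\ge1$
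$$W_{n,t}\le C\frac{\|Z\|}{\sqrt n}\exp\Big(\frac{t^2}2\Big(\frac{\|Z\|^2}{n-1}-1\Big)\Big).$$
For $t\le1$ we have $W_{n,t}\le1/Q(1)$. Since $E=O(\sqrt n)$, the chi-square moment generating function gives $\mathbb EW_{n,t}^3\le C$ on $[0,2A]$.

Both $W_{n,t}$ and $W$ have mean one. Hence $\mathbb E\psi(\lambda_tW_{n,t})-\Psi(\lambda_t)=O(\min\{1,\lambda_t^2\})$ on $[0,2A]$. For $|t-t_*|\le\sqrt A$, Lemma 4 with $\eta=0$ and the uniform integrability of $W_{n,t}^2$ improve this $O$ to $o$. Lemma 2 now gives
$$\bar\epsilon\le F(Me^J,E)+o(S).\tag{6}$$

**Maximal error.** Suppose that $x_1$ is sent. Let $X_k=\langle u_k,x_1+Z\rangle$ and $t_0=b-(\log A)/A$. Given the codebook, the error probability of $x_1$ is at most
$$e_1=\mathbb P\big[X_1<t_0\ \text{ or }\ \max_{k\ne1}X_k\ge X_1\big].$$
The excess $\mathbb Ee_1-\bar\epsilon$ is the probability of decoding correctly with a winning score below $t_0$. By symmetry and the change of measure in Lemma 1, it is at most
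$$e^{At_0-E/2}/M=\nu((-\infty,b])/A\le S/A.$$

By rotation invariance we may fix $u_1$. Deleting codeword $k$, with $r=\langle u_1,u_k\rangle$, changes $e_1$ by at most
$$v_k=\int_{t_0}^\infty\varphi(t-A)\,Q\Big(t\sqrt{\tfrac{1-r}{1+r}}\Big)dt\le e^{9E|r|}\int_{t_0}^{3A}\varphi(t-A)e^{-t^2/2}dt+e^{-2E}.$$
Here we used $(1-r)/(1+r)\ge1-2r$. We have
$$\varphi(t-A)e^{-t^2/2}dt=\frac{\sqrt{2\pi}\,m(t)^2\lambda_t^2}{AM}\,d\nu,\qquad\lambda_{t_0}\le A^2 .$$
So the last integral is at most $CA^5S/M$. Also $\mathbb Ee^{18E|r|}\le2e^{162E^2/n}\le C$. The Efron–Stein inequality [17] gives
$$\operatorname{Var}e_1\le\sum_{k\ge2}\mathbb Ev_k^2\le CA^{10}S^2/M+2Me^{-4E}=o(S^2),$$
because $M$ exceeds every power of $A$, $M\le e^E$ and $S\ge e^{-E/3}$.

By Chebyshev's inequality, some codebook has all but $o(M)$ of its error probabilities below $\bar\epsilon+o(S)$. Delete the exceptional codewords and apply (6). ∎

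## VI. Application in Covert Communication

### A. The TVD Constraint at the Adversary

**Lemma 6.** *Let $0<\delta\le\delta_0<1$ and $E=E_n(\delta)$. Let $r$ attain the maximum in (2), and put $g(s)=H_r((E+s)/\sigma^2)$.*

(a) *$E\asymp\delta\sqrt n$. For fixed $\delta$, $E\sim2\sigma^2Q^{-1}(\frac{1-\delta}2)\sqrt{2n}$.*

(b) *$0<g'(s)\le Cg'(0)$ for all $s\ge-E$, and $g'(s)=(1+o(1))g'(0)$ uniformly for bounded $s$.*

(c) *Suppose $E\ge1$. Every codebook on the sphere of energy $E-1/n$ meets the TVD constraint when a key selects one of $K=\lceil n^4e^{E/\sigma^2}\rceil$ suitable rotations of it.*

*Proof.* Put $a=E/\sigma^2$. Chebyshev's inequality at the threshold $n+a/2$ gives $\delta\ge1-16(n+a)/a^2$. Hence $a=O(\sqrt n)$.

The law $\chi_n^2(a)$ is that of $\chi^2_{n+2I}$ with $I\sim\text{Poisson}(a/2)$. Its likelihood ratio with respect to $\chi^2_n$ at a point $x$ is $\mathbb E\prod_{i=0}^{I-1}\frac x{n+2i}$. This is at most one at $x=n$. By Jensen's inequality its logarithm is at least $\frac a2\log\frac xn-\frac{a^2}{4n}$. Thus $n\le r\le ne^{a/(2n)}=n+O(\sqrt n)$.

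Differentiating the Poisson mixture shows that $H_r'(v)$ is the density of $\chi_{n+2}^2(v)$ at $r$. Therefore
$$H_r'(v)=\mathbb Ef_{n+1}\big(r-(G+\sqrt v)^2\big).$$
This is at most $C/\sqrt n$ for every $v$. For $v=O(\sqrt n)$, the local limit theorem gives
$$\sqrt{2n}\,H_r'(v)=\varphi\Big(\frac{r-n-v}{\sqrt{2n}}\Big)+o(1)\ge c .$$
This proves (b) and $\delta\asymp a/\sqrt n$. The rest of (a) is the central limit theorem applied to (2).

The same derivative bound, at the optimal threshold for $E-1/n$, gives $\Delta_n(E-1/n)\le\delta-cn^{-3/2}$. Choose $K$ independent Haar rotations. The likelihood ratio of each rotated codebook with respect to Willie's noise has second moment at most $e^{E/\sigma^2}$. Its mean over the rotation is the likelihood ratio of the spherical input. By Cauchy–Schwarz, the expected TVD between the keyed output and the spherical output is at most $(e^{E/\sigma^2}/K)^{1/2}\le n^{-2}$. The triangle inequality proves (c). ∎

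### B. The Optimal Throughput

**Theorem 3.** *Fix $\sigma>0$ and $\epsilon_0,\delta_0\in(0,1)$. Let $\epsilon=\epsilon_n\in(0,\epsilon_0]$ and $\delta=\delta_n\in(0,\delta_0]$. Put $E=E_n(\delta)$ and $M_0=M_0(E,\epsilon)$. If $E\to\infty$ and $\log M_0/\log E\to\infty$, then*
$$M^*(n,\epsilon,\delta)=(1+o(1))\,M_0\,e^{-J(M_0,E)}.$$
*A key of $E/\sigma^2+O(\log n)$ nats suffices.*

*Proof.* The sequence $(n,M_0,E)$ is admissible. Write $J=J(M_0,E)$ and fix $\eta\in(0,1)$.

**Achievability.** Apply Theorem 2 with energy $E-1/n$ and $M=\lfloor M_0e^{-J-\eta}\rfloor$. By Lemma 2(c), the maximal error probability is at most $\epsilon-c\eta S+o(S)<\epsilon$. Rotations preserve error probabilities, and Lemma 6(c) supplies the key.

**Converse.** Suppose that for infinitely many $n$ there is a covert code with at least $M_1=\lceil M_0e^{-J+\eta}\rceil$ messages. As in the weight-test converse of [7], we let Willie use a simple test, here the energy test of Lemma 6.

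Write the codeword energies as $E+s_j$. The TVD constraint forces the average of $g(s_j)$ over keys and messages to be at most $g(0)$. Some key therefore has average at most $g(0)$. Keep its $M_1$ codewords of lowest energy. Then
$$\sum_{j=1}^{M_1}\big(g(s_j)-g(0)\big)\le0,\tag{7}$$
and every subcode has maximal error probability at most $\epsilon$.

*Step 1: few codewords have low energy.* We claim that for all $s\in[0,E]$,
$$\#\{j:s_j\le-s\}\le3\mu,\qquad\mu=\max\{e^{-s/4}M_0,\ M_0^{1/2}\}.\tag{8}$$
Suppose that this fails along a subsequence, and define $E'$ by $M_0(E',\epsilon)=\mu$. By (3), $E-s\le E'\le E$. Also $E'\to\infty$, since $\mu\to\infty$ and $\epsilon\le\epsilon_0$.

Take $\lceil2\mu\rceil$ of the codewords counted in (8), and append one coordinate to each so that its energy becomes $E'$. The sequence $(n+1,\lceil2\mu\rceil,E')$ is admissible. Theorem 1 gives $2\mu\le(1+o(1))\mu$, a contradiction.

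*Step 2: spreading the energies does not help.* Fix a large $s_0\ge8$. Let $\alpha,\beta,\beta'$ be the fractions of codewords with $|s_j|\le s_0$, $s_j>s_0$ and $s_j<-s_0$, respectively. Let $\bar s$ be the mean of $s_j$ in the first group. Below, $\zeta$ denotes nonnegative quantities bounded by $Cs_0e^{-s_0/4}+o(1)$, with $C$ independent of $s_0$.

Since $M_1\asymp M_0$ and $E/M_0^{1/2}\to0$, integrating (8) gives
$$\beta'\le\frac1{M_1}\sum_{s_j<-s_0}|s_j|\le\zeta .$$
By Lemma 6(b) and the monotonicity of $g$, inequality (7) then gives $\alpha\bar s+\beta s_0\le\zeta$. Since $\bar s\ge-s_0$, we get $\beta\le\alpha+\zeta$. Hence $\alpha\ge1/3$ and $\bar s\le3\zeta-\beta s_0$.

Apply Theorem 1 to the first group, whose mean energy is $E+\bar s$:
$$\alpha M_1e^J\le(1+o(1))M_0(E+\bar s,\epsilon)\le(1+o(1))M_0\,e^{C\zeta-\beta s_0/4}.$$
The last step uses (3) and the bound $\partial_E\log M_0\le C$ on $[E,E+1]$, which follows from Lemma 2(c). As $\beta+\beta'\le2/3$, we have $\alpha\ge e^{-2(\beta+\beta')}$. Therefore
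$$\eta\le C\zeta+\beta(2-s_0/4)+o(1)\le C\zeta+o(1),$$
which is false when $s_0$ is large. Letting $\eta\to0$ completes both bounds. ∎

**Remarks.**

- The condition $E\to\infty$ is equivalent to $\delta\sqrt n\to\infty$.
- Since $F(M,E)\le MQ(A/\sqrt2)$, we have $M_0\ge\epsilon e^{E/4}$. The growth condition thus holds throughout $e^{-(1/4-c)E}\le\epsilon\le\epsilon_0$, for any fixed $c\in(0,1/4)$.
- Step 1 uses the maximal error criterion. Under average error, even the first-order term can depend on $\epsilon$; see [18] for relative entropy.

### C. Explicit Forms

In this subsection $\delta\le\delta_0<1$, $\delta\sqrt n\to\infty$ and $E=E_n(\delta)$. The first-order covert throughput is $E/2$ nats.

**Corollary 1.** *Along any admissible $(n,M,E)$,*
$$\epsilon^*(n,M,\delta)=(1+o(1))F(Me^J,E).$$
*In particular, fix $R\in(0,1)$ and let $M=\lceil e^{RE/2}\rceil$. With $\rho=R^{-1/2}-1$ in the first line,*
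$$\epsilon^*(n,M,\delta)\sim\begin{cases}\Gamma(1-\rho)\,Q\big(\sqrt E-Q^{-1}(1/M)\big)\exp\dfrac{\rho E^2}{4n(1+\rho)^3},&\frac14<R<1,\\[2mm] \frac12MQ\big(\sqrt{E/2}\big)\exp\dfrac{E^2}{32n},&R=\frac14,\\[2mm] MQ\big(\sqrt{E/2}\big)\exp\dfrac{E^2}{32n},&0<R<\frac14.\end{cases}$$

**Corollary 2.** *Let $\epsilon\le\epsilon_0<1$ and $q=Q^{-1}(\epsilon)\le(\frac12-c)\sqrt E$ for a fixed $c>0$. With $\rho=q/(\sqrt E-q)$,*
$$\log M^*(n,\epsilon,\delta)=\log\frac1{Q(\sqrt E-q)}-\frac{\log\Gamma(1-\rho)}\rho-\frac{E^2}{4n(1+\rho)^3}+o(1).$$
*At $\rho=0$ the middle fraction is read as Euler's constant.*

*Proof of both corollaries.* Put $\epsilon_\pm=F(Me^{J\pm\eta},E)$. Theorem 3 gives $M^*(n,\epsilon_\pm,\delta)\sim Me^{\pm\eta}$, so $\epsilon_-\le\epsilon^*\le\epsilon_+$. By Lemma 2, $\epsilon_+/\epsilon_-=1+O(\eta)$. This proves the first assertion, and it remains to evaluate $F$.

Suppose that $(\frac12+c')A\le b\le A+O(1)$ with $c'>0$, so that $\rho=A/b-1$ stays below one. Substitute $t=b+y/b$. Then $\lambda_t\to e^{-y}$ and $\varphi(t-A)=\varphi(b-A)e^{\rho y-y^2/(2b^2)}$. We have $\lambda_t\le e^{-y}$ for $y\ge0$. By convexity of $Q$, we have $\lambda_t\ge1+|y|$ for $0\le t\le b$. The range $t<0$ contributes at most $e^{-M/2}$ to $|F-\Phi(b-A)|$. Dominated convergence gives
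$$F=\Phi(b-A)+\frac{\varphi(b-A)}b\Big(\int e^{\rho y}\big(1-e^{-e^{-y}}-1_{\{y<0\}}\big)dy+o(1)\Big).$$
The integral equals $(\Gamma(1-\rho)-1)/\rho=\int_0^{y_0}e^{\rho y}dy$, where $y_0=\rho^{-1}\log\Gamma(1-\rho)$. Hence
$$F(M,E)=Q\big(A-b-(y_0+o(1))/b\big).\tag{9}$$
Multiplying $M$ by $e^y$, with $y$ bounded, increases $b$ by $(y+o(1))/b$. So (9) gives the case $R>1/4$. Evaluating (9) at $b=A-q-(y_0\pm\eta)/(A-q)$ and using monotonicity gives $\log M_0=-\log Q(A-q)-y_0+o(1)$. Corollary 2 then follows from Theorem 3.

For $R\le1/4$, let $T$ have density $\varphi(t-A)Q(t)/Q(A/\sqrt2)$. Then
$$F(M,E)=MQ(A/\sqrt2)\;\mathbb E\frac{1-e^{-\lambda_T}}{\lambda_T}.\tag{10}$$
The variable $T-A/2$ converges in law to $\mathcal N(0,\frac12)$. The expectation therefore tends to $1$ if $b-A/2\to-\infty$, and to $\frac12$ if $b-A/2\to0$. These cover $R<1/4$ and $R=1/4$. In both cases $J=E^2/(32n)+o(1)$. ∎

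The exponents in Corollary 1 are the classical ones for orthogonal signals [19, Sec. 8.2]. The corollary shows that the whole expression, including its factor in $E^2/n$, is optimal among all covert codes.

### D. Necessity of a Growth Condition

**Theorem 4.** *Fix an integer $k\ge2$. For every sufficiently small fixed $\delta>0$ there are $\epsilon_n\to0$, along $n=2^\ell-1$, such that $M_0\asymp n^k$ and*
$$\liminf\frac{M^*(n,\epsilon_n,\delta)}{M_0e^{-J(M_0,E)}}>1 .$$

*Proof.* Take the dual of the binary BCH code of length $n$ and designed distance $2k+1$. For large $\ell$ it has the following properties [20, Ch. 9].

- It is linear and has $M=(n+1)^k$ words.
- Any $2k$ coordinates of a uniformly chosen word are independent and uniform.
- Every nonzero weight $v$ satisfies $|v-2^{\ell-1}|\le(k-1)2^{\ell/2}$ (the Carlitz–Uchiyama bound).

Let $\xi=(n-2v)/\sqrt n$ for a uniformly chosen nonzero word. Then $|\xi|\le2k$. The omitted zero word would contribute $n^{i/2}/M$ to the $i$th moment. Hence $\mathbb E\xi^i\to\mathbb EG^i$ for $i<2k$, while $\mathbb E\xi^{2k}\to\mathbb EG^{2k}-1$.

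Let $a=\lim E/(4\sqrt n)$, which is small when $\delta$ is small. Taylor's theorem gives
$$\limsup\mathbb Ee^{a\xi}\le e^{a^2/2}-\frac{a^{2k}}{(2k)!}+O_k(a^{2k+1})<e^{a^2/2}.$$
Map the code to antipodal symbols with total energy $E-1/n$, and make it covert by Lemma 6(c). Let $\epsilon_n$ be its union bound, which is the same for all messages. Then $M^*\ge M$ and $\epsilon_n\sim MQ(A/\sqrt2)\,\mathbb Ee^{a\xi}$. By (10), $M_0\sim M\,\mathbb Ee^{a\xi}$. Since $J=E^2/(32n)\to a^2/2$, the claim follows. ∎

## VII. Conclusion

Under the hypotheses of Theorem 3, randomly rotated spherical codes carry the optimal number of covert messages up to a factor $1+o(1)$, from fixed to exponentially small error probability. They also attain the optimal error probability, with its constant, on both sides of the critical rate. The results are asymptotic, and the key length has not been optimized. For polynomially many messages, structured codes can do better by a constant factor, and we do not determine the optimum in that range.

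## Appendix A: Proof of Lemma 2

(a) The derivative of $\log w$ is $A$ for $t<b$ and $A-2m(t)$ for $t>b$. It is therefore at least $2$ for $t\le t_*-2$ and at most $-2$ for $t\ge t_*+1$. So $w$ has uniformly exponential tails around $t_*$.

(b) We always have $S\ge\nu((-\infty,b])=\varphi(b-A)/m(b)$. If $b\ge A/2$, this is at least $ce^{-E/8}/A$. If $b<A/2$, the interval $[A/2,A/2+1]$ contributes at least $ce^{-E/4}/A$ to $S$. Thus $S\ge e^{-E/3}$.

The bound $F\ge cS$ follows from $\psi(x)\ge c\min\{1,x^2\}$. For the upper bound we use the identity
$$\varphi(t-A)\lambda_t\,dt=\frac{m(t)}A\lambda_t^2\,d\nu.\tag{11}$$
With (a) and $b-A\le C$, it gives
$$F\le\Phi(b-A)+\int_b^\infty\varphi(t-A)\lambda_t\,dt\le C\varphi(b-A)+CS\le CAS.$$
The integrals of $\lambda_t\,d\nu$ over $t<0$ and $t>2A$ are at most $e^{-E/2}$ and $Q(A)$. Both are $o(S)$.

(c) Put $h(x)=1-(1+x)e^{-x}\asymp\min\{1,x^2\}$. Then $D:=M\partial_MF=\int h(\lambda_t)\,d\nu\asymp S$. Differentiating $F=\mathbb E[1-e^{-MQ(A+G)}]$ and using (11) and (a) gives
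$$-\partial_EF=\frac1{2E}\int m(t)^2\lambda_t^2e^{-\lambda_t}\,d\nu\le CS.$$
The statement about $S$ follows from its definition.

(d) Integration by parts, $xh'(x)=x^2e^{-x}$, and (a) give
$$D=\int\frac{m(t)}A\lambda_th'(\lambda_t)\,d\nu=\frac{t_*}A\int\lambda_th'(\lambda_t)\,d\nu+O(S/A).$$
Hence $M\partial_MD=\int\lambda_th'(\lambda_t)\,d\nu-D=(\rho+o(1))D$. Integrating twice, we obtain for bounded $y$
$$F(Me^y,E)=F(M,E)+D\int_0^ye^{\rho v}dv+o(S).\tag{12}$$
For all $y$, part (c) gives $|F(Me^y,E)-F(M,E)|\le Ce^{|y|}S$.

With $Y=\kappa G+\kappa^2/2$, a Gaussian change of measure gives
$$\int\Psi(\lambda_t)\,d\nu=\mathbb E[WF(MW,E)]=\mathbb EF(Me^Y,E).$$
We may average (12) over $Y$ by dominated convergence. Now $\mathbb E\int_0^Ye^{\rho v}dv=\int_0^{(1+\rho)\kappa^2/2}e^{\rho v}dv$, and $(1+\rho)\kappa^2/2=J+o(1)$. A second use of (12) proves (d).

For (3), implicit differentiation shows that $\partial_A\log M_0$ is the mean of $m(t)$ under the density proportional to $\varphi(t-A)Q(t)e^{-M_0Q(t)}$. Both $m$ and $e^{-M_0Q}$ are increasing, so dropping the latter factor can only lower this mean. Thus
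$$\partial_A\log M_0\ge\frac{\int\varphi(t-A)\varphi(t)\,dt}{Q(A/\sqrt2)}=\frac{m(A/\sqrt2)}{\sqrt2}\ge\frac A2 ,$$
that is, $\partial_E\log M_0\ge1/4$. ∎

## Appendix B: Proof of Lemma 3

By continuity, assume that the covariance matrix $\Sigma$ is nonsingular. If some $z_j<3$, the claim is trivial for $C\ge e^9$. So assume that all $z_j\ge3$, and put $V(z)=\mathbb P[X\le z]$.

For $x\ge3$ let $a=2\varphi(x)$, and let $h_x(s)=\varphi(s-a)/\Phi(x-a)$ for $s\le x$. From $\varphi(x-a)\le\varphi(x)e^{ax}$ we get, for an absolute constant $C_1$,
$$h_x(x)\le a,\qquad h_x(x)<\varphi(x)+2C_1x\varphi(x)^2=-\omega'(x),$$
where $\omega=Q+C_1\varphi^2$. In particular, the density $h_x$ has mean $a-h_x(x)\ge0$.

We claim that at each $z$, some index $k$ satisfies $\partial_k\log V<-\omega'(z_k)$. Gaussian integration by parts gives $\mathbb E[X1_{\{X\le z\}}]=-\Sigma\nabla V$. All entries of $\nabla V$ are positive, and $\nabla V^{\mathsf T}\Sigma\nabla V\ge0$. Hence $\mathbb E[X_k\mid X\le z]\le0$ for some $k$.

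Let $f$ be the density of $X_k$ given $X\le z$, and write $h=h_{z_k}$. Then $f(z_k)=\partial_k\log V$. The ratio $f/h$ is log-concave on $(-\infty,z_k]$, because marginals of log-concave functions are log-concave [21]. If $f(z_k)>h(z_k)$, then $\{f>h\}$ is an interval ending at $z_k$. The mean of $f$ would then be strictly larger than that of $h$, hence positive, which is a contradiction. So $f(z_k)\le h(z_k)$, and the claim holds.

Now minimize the continuous function $\log V(z)+\sum_j\omega(z_j)$ over the compact set where each $z_j\in[3,\infty]$. If a minimizer had finite coordinates, the claim applied to those coordinates would show that raising one of them lowers the function. The minimum is therefore at $(\infty,\dots,\infty)$, where the value is zero. Thus
$$V\ge e^{-\sum_j\omega(z_j)}\ge e^{-\sum_jQ(z_j)}-C_1\sum_j\varphi(z_j)^2 .\qquad∎$$

## Appendix C: Proof of Lemma 5

Write $p_j=Q(t_j)\asymp\Lambda/M$, and note that $\mathbb E(N-1)^+=\Lambda-1+\mathbb P[N=0]$. If $\Lambda\to\infty$, then (4) follows from $\mathbb Ee^{-\Lambda W}\to0$. We may therefore assume that $\Lambda$ has a finite limit.

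**Case (i).** Here $W=1$, and Lemma 3 gives $\mathbb P[N=0]\ge e^{-\Lambda}-Ct^2\Lambda^2/M$, as required.

In the other two cases we may assume $\kappa>0$. Then $t^2\asymp\sqrt n$, and $M$ exceeds every power of $n$.

**Case (ii).** Split $Z$ as in Lemma 4, with $\eta=L/t^2$ and $L=\log^3n$. Conditionally on $Z'$, apply Lemma 3 to the variables $\langle u_j,Z''\rangle$ with thresholds
$$z_j=\big(t_j-\sqrt{1-\eta}\,\langle u_j,Z'\rangle\big)/\sqrt\eta .$$
Since $(z^+)^2\ge\sqrt L\,z-L/4$,
$$\mathbb Ee^{-(z_j^+)^2}\le\exp\Big(-tt_j+\frac{t^2(1-\eta)}2+\frac L4\Big)\le Ct\,p_je^{-L/4}.$$
These terms sum to at most $Ct\Lambda e^{-L/4}=o(\Lambda^2)$. Jensen's inequality, conditionally on $\|Z'\|$, then gives $\mathbb P[N=0]\ge\mathbb Ee^{-\Lambda W_n}-o(\Lambda^2)$. As $\mathbb EW_n=1$,
$$\mathbb E(N-1)^+\ge\mathbb E\psi(\Lambda W_n)-o(\Lambda^2).$$
The nonnegative functions $x\mapsto\psi(\Lambda x)/\Lambda^2$ converge locally uniformly and are bounded by $x^2/2$. Lemma 4 and Fatou's lemma give (4).

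**Case (iii).** Fix an odd integer $d$, and let $T(y)=\sum_{i=0}^dy^i/i!$. Then $T(y)\le e^y$ for all real $y$. Put $\tau=(4d\log n)/t$, $X_j=\langle u_j,Z\rangle$ and $r_{jk}=\langle u_j,u_k\rangle$. Let $\mathcal A_j=\{X_j>t_j-\tau\}$, and let $N^-$ count these events.

Fix $j$ and $x\in[t_j,t_j+1]$. Given $X_j=x$, the vector $(X_k)$ has the unconditional law of $(X_k+r_{jk}(x-X_j))$. Define
$$\mathcal B_k=\{X_k+r_{jk}(x-X_j)>t_k\},\qquad\mathcal C_k=(\mathcal B_k\cup\mathcal A_j)\cap\mathcal A_k .$$
Since $\mathcal C_k\subseteq\mathcal A_k$,
$$\mathbb P\Big[\bigcup_{k<j}\mathcal B_k\Big]\ge\sum_{k<j}\mathbb P[\mathcal C_k]-\mathbb E(N^--1)^+-\mathbb P[\mathcal A_j]=\sum_{k<j}\mathbb P[\mathcal C_k]-o(\Lambda).\tag{13}$$
Here we used (iii) and $\mathbb P[\mathcal A_j]\le Cn^{4d}\Lambda/M$.

Write $r=r_{jk}$ and $y=t^2r$. We claim that, uniformly in $j,k,x$,
$$\mathbb P[\mathcal C_k]\ge(1-o(1))\,p_k\,T(y)^+.\tag{14}$$
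There are three ranges of $y$.

- If $y<-2d\log n$, then $T(y)<0$ and there is nothing to prove.
- If $|y|\le2d\log n$, then $|r|t\le\tau/2$, and $\mathcal C_k$ contains the intersection of $\{X_k>t_k-rt+2|r|\log n\}$ and $\{|X_j|\le\log n\}$. The first event has probability $p_ke^{y+o(1)}$. Given the first, the second has probability $1-o(1)$.
- If $y>2d\log n$, consider $\mathcal H=\{X_k>t_k-\tau/6\}\subseteq\mathcal A_k$. It has probability $(1+o(1))p_kn^{2d/3}$, whereas $T(y)=O(n^{d/2})$. When $r\le1/4$, we have $X_j\le t/2$ with probability $1-o(1)$ given $\mathcal H$, and then $r(x-X_j)\ge rt/3>\tau/6$. When $r>1/4$, outside $\mathcal A_j$ we have $r(x-X_j)>\tau/4$. In both subcases $\mathbb P[\mathcal C_k\mid\mathcal H]=1-o(1)$.

This proves (14).

The variable $(N-1)^+$ counts the exceeding indices that are preceded by another exceeding index. Also $\mathbb P[t_j<X_j\le t_j+1]=(1-o(1))p_j$. Integrate (13) over $x$, sum over $j$, and use (14):
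$$\mathbb E(N-1)^+\ge\frac{1-o(1)}2\sum_{j,k}p_jp_kT(t^2r_{jk})-o(\Lambda^2).$$
The diagonal terms could be included because they total $O(n^{d/2}\Lambda^2/M)=o(\Lambda^2)$.

We now use the moment inequality of Welch and Sidelnikov [22], [23]. For every $i\ge0$,
$$\sum_{j,k}p_jp_kr_{jk}^i-\Lambda^2\,\mathbb E\Theta_1^i=\Big\|\sum_jp_ju_j^{\otimes i}-\Lambda\,\mathbb E\Theta^{\otimes i}\Big\|^2\ge0 .$$
The odd moments of $\Theta_1$ vanish, and $\mathbb E\Theta_1^{2l}\sim(2l-1)!!/n^l$. The coefficients of $T$ are positive, so
$$\liminf\frac{\mathbb E(N-1)^+}{\Lambda^2}\ge\frac12\sum_{2l<d}\frac{\kappa^{2l}}{l!}.$$
Let $d\to\infty$. Since $\Psi(\Lambda)\le\Lambda^2\mathbb EW^2/2=\Lambda^2e^{\kappa^2}/2$, inequality (4) follows. ∎
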